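# A Short Proof of the Hero–Fessler Convergence Theorem for EM-Type Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A theorem of Hero and Fessler gives conditions under which an EM-type algorithm converges monotonically in a prescribed norm, and identifies its root convergence factor as a spectral radius. We give a short, self-contained proof. The upper and lower bounds on the rate both follow from one inequality for a quadratic form, which is obtained by solving a linear matrix equation. The proof uses no implicit function theorem, matrix canonical form, or convergence theorem for nonlinear iterations. The same inequality shows that the stated rate is attained from almost every initial point near the limit.

## I. INTRODUCTION

The expectation-maximization (EM) algorithm [1] replaces a difficult likelihood maximization by a sequence of easier ones. Like many of its penalized and approximate variants, it obtains $\theta^{i+1}$ by maximizing a function $Q(\cdot,\theta^i)$. Hero and Fessler [3, Theorem 1] proved three things about such an algorithm and a fixed point $\theta^*$ (see also [4]). The errors $\theta^i-\theta^*$ obey an exact matrix recursion, they decrease monotonically in norm on a specified ball, and the root convergence factor is the spectral radius of a matrix $K$ formed from the Hessian of $Q$.

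The first two assertions are consequences of the mean value theorem. The difficulty lies in the third. The argument of [3] shows that the error recursion is asymptotically linear and then reads off the rate of the linear part. That last inference is not proved there: it is the content of the linear convergence theorem of Ortega and Rheinboldt [11, 10.1.4]. The usual treatment of EM and related algorithms likewise differentiates the update map and appeals to this theorem [14]. Its upper bound, Ostrowski's theorem, is normally proved by triangularizing and rescaling $K$ to construct a special norm; see [10, Theorem 6.14] for a recent account in the EM setting. The lower bound needs a separate argument. Douc and Le Corff [2] give a direct analysis which also allows constraints, but they require a symmetric mixed Hessian. Their exact rate needs a further derivative and conditions on the spectrum and the iterates.

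In this paper we keep the mean value identity of [3] and replace the rest of this chain by one step. For a trial rate $r$ we solve $K^TSK-r^2S=I$. Near $\theta^*$, the form $V(u)=u^TSu$ at the new error is then at least $r^2$ times its value at the old error. If $r$ exceeds the spectral radius, $V$ is negative definite and this is an upper bound on the error. If $r$ is below the spectral radius, $V$ takes a positive value and the same inequality is a lower bound. Repeated, complex and defective eigenvalues need no separate treatment.

The device is borrowed from stability theory. The matrix equation is Stein's [13], and its definite and indefinite solutions are the classical Lyapunov functions for proving stability and instability by linearization [7, 9, 6]. Our contribution is its use to give a complete short proof of the theorem of [3]. Apart from calculus and elementary linear algebra, that proof uses only the following fact [5, Theorem 5.6.12]: *a square matrix $A$ satisfies $A^n\to0$ if and only if its spectral radius $\rho(A)$ is less than one.*

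Section II contains the theorem and its entire proof. Sections III and IV are supplements on individual sequences and on the ML-EM algorithm.

## II. THE GENERAL ALGORITHM

Let $\Theta\subset\mathbb R^p$ be open and let $Q:\Theta\times\Theta\to\mathbb R$. As in [3], the *A-algorithm* is the recursion

$$\theta^{i+1}\in\mathop{\rm argmax}_{\theta\in\Theta}Q(\theta,\theta^i),\qquad i=0,1,\ldots,\tag{1}$$

with ties broken arbitrarily. Let $\theta^*$ be a fixed point, that is, a maximizer of $Q(\cdot,\theta^*)$, and write $\Delta\theta=\theta-\theta^*$. We take $\Theta$ to contain the segment from $\theta^*$ to each of its points. This is implicit in [3], since the matrices $M_1,M_2$ below are otherwise undefined.

We write $\|\cdot\|$ for an arbitrary norm on $\mathbb R^p$ and for the induced matrix norm, and $|\cdot|$ for the Euclidean norm. The notation $A>0$ means that $u^TAu>0$ for all $u\ne0$, which implies that $A$ is invertible.

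A sequence converging to $\theta^*$ has *root factor*

$$R=\limsup_{i\to\infty}\|\Delta\theta^i\|^{1/i},$$

which does not depend on the norm. The *root convergence factor* of the algorithm at $\theta^*$ is the supremum of $R$ over all sequences (1) that converge to $\theta^*$ [11, Section 9.2].

Let $\nabla^{10}Q$ be the column gradient of $Q$ in its first argument. Let $\nabla^{20}Q$ and $\nabla^{11}Q$ be the Jacobians of $\nabla^{10}Q$ in the first and second arguments. For $\theta,\bar\theta\in\Theta$ put

$$\xi(t)=(\theta^*+t\Delta\theta,\ \theta^*+t\Delta\bar\theta),\qquad \varphi(t)=\nabla^{10}Q(\xi(t)),\qquad 0\le t\le1.$$

The matrices $M_1(\theta,\bar\theta)$ and $M_2(\theta,\bar\theta)$ of [3] are mean values of $-\nabla^{20}Q(\xi(t))$ and $\nabla^{11}Q(\xi(t))$, in either of two senses:

(a) both matrices are integrated over $0\le t\le1$;

(b) the $k$-th rows of both are evaluated at a mean value point $t_k\in[0,1]$, that is, a point with $\varphi_k'(t_k)=\varphi_k(1)-\varphi_k(0)$.

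In (b) the points $t_k$ need not depend continuously on $(\theta,\bar\theta)$. Wherever $M_1$ is invertible we set $M=M_1^{-1}M_2$.

**Definition 1** *Let $\mathcal R_+\subset\Theta$ denote a $\|\cdot\|$-ball of positive radius centered at $\theta^*$ such that, for some constant $\alpha^2<1$ and every $\bar\theta\in\mathcal R_+$,*

$$M_1(\theta,\bar\theta)>0\qquad\text{for all }\theta\in\Theta,\tag{2}$$

$$\|M(\theta,\bar\theta)\|\le\alpha^2\qquad\text{for all }\theta\in\Theta.\tag{3}$$

Hero and Fessler take the largest such ball. Any such ball, open or closed, will do here.

**Theorem 1 (Hero and Fessler)** *Suppose that $Q$ is twice continuously differentiable and that $Q(\cdot,\bar\theta)$ attains its maximum in the open set $\Theta$ for each $\bar\theta\in\Theta$. Then the following hold for the A-algorithm, with either choice of $M_1,M_2$.*

1. *If (2) holds at $\bar\theta=\theta^i$, then $\Delta\theta^{i+1}=M(\theta^{i+1},\theta^i)\,\Delta\theta^i$.*

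2. *If $\theta^0\in\mathcal R_+$, then $\|\Delta\theta^{i+1}\|\le\alpha^2\|\Delta\theta^i\|$ for all $i$. Thus the errors tend to zero monotonically and at least linearly.*

3. *If a ball $\mathcal R_+$ exists, then the root convergence factor at $\theta^*$ equals $\rho(K)$, and $\rho(K)<1$, where*
$$K=[-\nabla^{20}Q(\theta^*,\theta^*)]^{-1}\nabla^{11}Q(\theta^*,\theta^*).$$

**Proof of Theorem 1:**

*Assertions 1 and 2.* The chain rule, with integration in case (a) or the choice of $t_k$ in case (b), gives

$$\varphi(1)-\varphi(0)=-M_1\Delta\theta+M_2\Delta\bar\theta.\tag{4}$$

For $(\theta,\bar\theta)=(\theta^{i+1},\theta^i)$, both terms on the left are gradients at interior maxima and so vanish. This proves Assertion 1. If $\theta^i\in\mathcal R_+$, then (3) gives $\|\Delta\theta^{i+1}\|\le\alpha^2\|\Delta\theta^i\|$, so $\theta^{i+1}\in\mathcal R_+$. Assertion 2 follows by induction.

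*Assertion 3.* Since $K=M(\theta^*,\theta^*)$, condition (3) gives $K^n\to0$, so $\rho:=\rho(K)<1$. Also, $M$ is continuous at $(\theta^*,\theta^*)$, because the entries of $M_1$ and $M_2$ are mean values of continuous functions on a segment that shrinks to this point.

Call $r>0$ *admissible* if $r^2$ is not an eigenvalue of the linear map $S\mapsto K^TSK$ on real symmetric matrices. All but finitely many $r>0$ are admissible. For such an $r$ there is a symmetric $S$ with

$$K^TSK-r^2S=I.\tag{5}$$

Put $V(u)=u^TSu$. By continuity, $M^TSM-r^2S>0$ on $U\times U$ for some ball $U\subset\mathcal R_+$ centered at $\theta^*$. By Assertion 2, a sequence that enters $U$ stays there and converges to $\theta^*$. Assertion 1 therefore gives

$$V(\Delta\theta^{j+n})\ \ge\ r^{2n}\,V(\Delta\theta^j)\qquad\text{whenever }\theta^j\in U,\ n\ge0.\tag{6}$$

Suppose $r>\rho$ and $u\neq0$. By (5), the sequence $V((K/r)^nu)$, $n\ge0$, is nondecreasing, and its first step is strict. It tends to zero, so $V(u)<0$. Hence $\sqrt{-V}$ is a norm, and (6) shows that every sequence (1) converging to $\theta^*$ has $R\le r$.

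Suppose $r<\rho$. Let $v$ be a complex eigenvector of $K$ whose eigenvalue has modulus $\rho$. Multiplying (5) by the conjugate transpose of $v$ on the left and by $v$ on the right gives

$$(\rho^2-r^2)\,[V(\operatorname{Re}v)+V(\operatorname{Im}v)]=|v|^2>0.$$

So $V$ takes a positive value, and by scaling we can choose $\theta^0\in U$ with $V(\Delta\theta^0)>0$. Since $V(u)\le C|u|^2$ for a constant $C$, (6) shows that this sequence has $R\ge r$.

Let $r$ tend to $\rho$ through admissible values from above and, if $\rho>0$, from below. The supremum of $R$ is then $\rho$. $\square$

The proof in [3] uses one constant $\alpha$ for the whole ball, as we have done. The wording of the definition there could also allow $\alpha$ to depend on $\bar\theta$. The next corollary covers that reading.

**Corollary 1** *Theorem 1 remains true if (3) is weakened to $\|M(\theta,\bar\theta)\|<1$. The constant $\alpha^2<1$ in Assertion 2 may then depend on the sequence.*

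**Proof:** As before, $\|\Delta\theta^i\|$ is nonincreasing, say with limit $d$, and the iterates stay in a compact subset of $\mathcal R_+$. A limit point $(\theta,\bar\theta)$ of the pairs $(\theta^{i+1},\theta^i)$ satisfies $\nabla^{10}Q(\theta,\bar\theta)=0$ and $\|\Delta\theta\|=\|\Delta\bar\theta\|=d$. By (4), $\Delta\theta=M(\theta,\bar\theta)\Delta\bar\theta$, which forces $d=0$. The numbers $\|M(\theta^{i+1},\theta^i)\|$ are thus less than one and converge to $\|K\|<1$. Take $\alpha^2$ to be their supremum. The proof of Assertion 3 is unchanged. $\square$

## III. CONVERGENCE OF INDIVIDUAL SEQUENCES

The supremum in the definition of the root convergence factor cannot be omitted. Take $\Theta=\mathbb R^2$ and $Q(\theta,\bar\theta)=-\frac12|\theta-K\bar\theta|^2$ with $K={\rm diag}(\frac12,\frac14)$. Then $M_1=I$ and $M_2=K$, so the hypotheses hold globally with $\theta^*=0$. Yet the sequence starting at $[0,1]^T$ has $R=\frac14<\rho(K)$. Near $\theta^*$, however, such initial points are exceptional.

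**Theorem 2** *Under the hypotheses of Assertion 3, there is a ball $U$ centered at $\theta^*$ such that $R=\rho(K)$ for Lebesgue-almost every $\theta^0\in U$.*

The first step below is a weak form of a Perron-type theorem on asymptotically constant recursions [12]. The second adapts the cone argument of stable manifold theory [8, Section 6.2]. We derive both from (5).

**Proof of Theorem 2:**

By Theorem 1 we may assume $\rho=\rho(K)>0$.

We first show that a sequence (1) converging to $\theta^*$ cannot have an admissible root factor. Let $r$ be admissible, with $S$ and $V$ as in (5). Since $M(\theta^{i+1},\theta^i)\to K$, there are $0<s_-<r<s_+$ and $j$ such that

$$V(\Delta\theta^{i+1})\ge s^2V(\Delta\theta^i)+\tfrac12|\Delta\theta^i|^2\qquad\text{for }s=s_\pm,\ i\ge j.$$

If $V(\Delta\theta^i)>0$ for some $i\ge j$, then $R\ge s_+$. Otherwise the numbers $s_-^{-2i}V(\Delta\theta^i)$, $i\ge j$, are nondecreasing and nonpositive, so their increments are bounded. The $i$-th increment is at least $\frac12s_-^{-2i-2}|\Delta\theta^i|^2$, so $R\le s_-$. In both cases $R\ne r$.

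Now fix $0<r<\rho$ such that every number in $[r,\rho)$ is admissible. Each sequence converging to $\theta^*$ then has $R=\rho$ or $R<r$. Take $S$ and $V$ for this $r$, and choose $u$ with $V(u)>0$.

Let $\theta^i$ and $\psi^i$ be two sequences (1) starting in a ball $U\subset\mathcal R_+$ centered at $\theta^*$. The gradient $\nabla^{10}Q$ vanishes at both $(\theta^{i+1},\theta^i)$ and $(\psi^{i+1},\psi^i)$. Integrating its derivative between these points gives

$$N_1(\theta^{i+1}-\psi^{i+1})=N_2(\theta^i-\psi^i),$$

where $N_1$ and $N_2$ are averages of $-\nabla^{20}Q$ and $\nabla^{11}Q$ over a segment in $U\times U$. Choose $U$ so small that, for every such segment, $N=N_1^{-1}N_2$ exists and is close enough to $K$ that

$$\|N\|\le1\qquad\text{and}\qquad N^TSN-r^2S>0.$$

The first inequality shows that the update is single-valued and continuous on $U$, so $R$ is a Borel function of $\theta^0$. The second gives

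$$V(\theta^n-\psi^n)\ge r^{2n}V(\theta^0-\psi^0).$$

If $\theta^0-\psi^0$ is a nonzero multiple of $u$, it follows that $|\theta^n-\psi^n|\ge cr^n$ for some $c>0$. The two sequences then cannot both have $R<r$. Thus the Borel set $\{\theta^0\in U:R<r\}$ meets each line parallel to $u$ at most once, and it has measure zero by Fubini's theorem. $\square$

## IV. APPLICATION TO THE ML-EM ALGORITHM

For the penalized or unpenalized maximum-likelihood EM algorithm, the quadratic form can be written down explicitly. Assume the hypotheses of Assertion 3, and put $\mathbf Q=-\nabla^{20}Q(\theta^*,\theta^*)$ and $\mathbf D=\nabla^{11}Q(\theta^*,\theta^*)$. Under the usual regularity conditions, $\mathbf D$ is the conditional Fisher information of the complete data, so it is symmetric and non-negative definite [1].

Take $S=\mathbf D-r\mathbf Q$. In coordinates where $\mathbf Q=I$ and $\mathbf D={\rm diag}(\lambda_k)$,

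$$K^TSK-r^2S={\rm diag}\big((\lambda_k-r)^2(\lambda_k+r)\big).$$

This is positive definite whenever $r>0$ is not an eigenvalue of $K$, and positive definiteness is all that the derivation of (6) requires. The condition $V(u)>0$ now reads

$$\frac{u^T\mathbf Du}{u^T\mathbf Qu}>r.$$

The left side is the fraction of missing information in the direction $u$. By (6), once an iterate lies in the corresponding ball $U$ and this fraction exceeds $r$ in the direction of its error, the same holds at all later iterates. The root factor of that sequence is then at least $r$.

## V. CONCLUSION

The Hero–Fessler theorem follows from the mean value identity (4) and the linear equation (5). The proof covers arbitrary norms, both forms of the mean value matrices, and nonsymmetric or singular mixed Hessians, with two continuous derivatives of $Q$. Like the original theorem, it requires the maxima to be interior and does not address fixed points on the boundary of the parameter space.

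## References

[1] A. P. Dempster, N. M. Laird, and D. B. Rubin, "Maximum likelihood from incomplete data via the EM algorithm," *J. Royal Statistical Society, Ser. B*, vol. 39, pp. 1–38, 1977.

[2] R. Douc and S. Le Corff, "Asymptotic convergence of iterative optimization algorithms," arXiv:2302.12544, 2023.

[3] A. O. Hero and J. A. Fessler, "Asymptotic convergence properties of EM-type algorithms," technical report, The University of Michigan, Ann Arbor.

[4] A. O. Hero and J. A. Fessler, "Convergence in norm for alternating expectation-maximization (EM) type algorithms," *Statistica Sinica*, vol. 5, pp. 41–54, 1995.

[5] R. A. Horn and C. R. Johnson, *Matrix Analysis*, Cambridge University Press, 1985.

[6] A. O. Ignatyev and O. Ignatyev, "Quadratic forms as Lyapunov functions in the study of stability of solutions to difference equations," *Electronic J. Differential Equations*, vol. 2011, no. 19, pp. 1–21, 2011.

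[7] R. E. Kalman and J. E. Bertram, "Control system analysis and design via the 'second method' of Lyapunov. II: Discrete-time systems," *J. Basic Engineering*, vol. 82, pp. 394–400, 1960.

[8] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*, Cambridge University Press, 1995.

[9] J. P. LaSalle, *The Stability of Dynamical Systems*, SIAM, Philadelphia, 1976.

[10] K. Mallik, "Quotient EM under misspecification: Tight local rates and finite-sample bounds in general integral probability metrics," arXiv:2601.01051, 2026.

[11] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[12] M. Pituk, "More on Poincaré's and Perron's theorems for difference equations," *J. Difference Equations and Applications*, vol. 8, pp. 201–216, 2002.

[13] P. Stein, "Some general theorems on iterants," *J. Research of the National Bureau of Standards*, vol. 48, pp. 82–83, 1952.

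[14] T. T. Wu and K. Lange, "The MM alternative to EM," *Statistical Science*, vol. 25, pp. 492–505, 2010.
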